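\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\begin{document}
\title{Sharp Round Complexity of Non-Convex Federated Learning with Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Learning (FL) with independent client sampling, the sampling probabilities are designed from a bound on the number of training rounds. Existing upper and lower bounds match at best up to large constant factors. We determine the optimal number of rounds, including its leading constant, for non-convex losses whose curvature is bounded from above by $L$, under arbitrary data heterogeneity. Reaching an expected squared gradient norm $\xi$ from an initial gap $\Delta$ takes $(2+o(1))L\Delta\Theta/\xi$ rounds, where $\Theta$ is the value of an optimal stopping problem. The error term vanishes as $L\Delta/\xi$ grows, uniformly in the number of clients and in their weights, sampling probabilities and noise levels. The lower bound covers all randomized algorithms and uses additive Gaussian noise. Under full participation we obtain the exact number of rounds at every accuracy. If the gradient is also $L$-Lipschitz, a short correction phase lowers the high-accuracy constant from $2$ to below $1.49$, which improves the classical SGD guarantee even for one client.
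\end{abstract}

\section{Introduction}
Federated Learning (FL) trains a model on data that stay on edge devices \cite{fedavg}. These devices hold different data and differ in speed and link quality, so a wireless server hears from only some of them in each round. Under \emph{independent sampling}, client $n$ takes part with its own probability $q_n$. These probabilities are chosen by multiplying a bound on the number of rounds by the cost of a round \cite{luo,geng}, and any slack in the bound carries over to the design.

Geng \emph{et al.} \cite{geng} proved such a bound for non-convex losses. They consider $N$ clients with weights $a_n$, $L$-Lipschitz gradients, noise variance $\sigma^2$ and gradient divergence $\varepsilon^2$. To bring the average squared gradient norm down to $\xi$ from an initial gap $\Delta$, their Theorem~1 requires at least
\begin{equation}
\frac{64L\Delta N(\varepsilon^2+\sigma^2)}{\xi^2}\sum_{n=1}^N\frac{a_n^2}{q_n}
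\label{old}
\end{equation}
rounds. With independent noise, the factor $N$ is removed by an exact variance computation and the SGD analysis of Ghadimi and Lan \cite{gl,chr}. The divergence assumption can be avoided by control variates \cite{scaffold}, by momentum \cite{cheng}, or by using local objective gaps \cite{abc}. The closest method to ours is Malenia SGD \cite{malenia}, which keeps the model fixed while averaging the gradients of each client separately. It is order-optimal for workers with fixed speeds.

However, these results do not tell how many rounds the best algorithm needs. Lower bounds for stochastic, distributed and finite-sum problems \cite{arjevani,malenia,cwl,peng} identify the order only, and the construction in \cite{arjevani} loses a numerical factor of about $10^6$ or more. The sharper results in \cite{ds,akz} concern SGD and gradient descent specifically. Exact minimax values are known for deterministic convex problems \cite{drori}, but we know of none for stochastic non-convex problems, even with one client.

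This paper closes the gap under a one-sided smoothness condition on the global loss. Our contributions are the following.
\begin{itemize}
\item We prove a convergence bound for arbitrary $q_n$ that needs neither Lipschitz local gradients nor bounded divergence (Theorem~1). As $\xi\to0$, it replaces $64N(\varepsilon^2+\sigma^2)$ in \eqref{old} by $2\sigma^2$.
\item We show that this bound is optimal among all algorithms up to a factor $1+o(1)$, uniformly over sampling probabilities and noise levels. For full participation we find the exact round complexity (Theorem~2).
\item Under the Lipschitz condition of \cite{geng}, we lower the constant $2$ to below $1.49$. By Theorem~2, no analysis based only on the descent lemma can do this. For weighted sampling we show that the constant is at least $1/5$ (Theorem~3). Its exact value in this smaller class remains open.
\item We find the asymptotic minimum of the training cost used in \cite{geng}, jointly over probabilities and algorithms (Corollary~1).
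\end{itemize}

\section{FL with Independent Sampling and Optimal Stopping}
We describe the model and the algorithm, and then prove the convergence bound.

\subsection{System Model}
The server minimizes $F=\sum_{n=1}^Na_nF_n$ over $\mathbb R^d$, where $a_n>0$, $\sum_na_n=1$, and each $F_n$ is differentiable. In round $r$ it broadcasts a model $x_r$. Then the indicators $\mathbb I_r^n\sim\mathrm{Bernoulli}(q_n)$, with $0<q_n\le1$, are drawn independently of each other and of the past. Each client with $\mathbb I_r^n=1$ returns one stochastic gradient $g_n(x_r)$. We write $\mathbb I_r=(\mathbb I_r^n)_n$ and $\mathbf q=(q_n)_n$. An instance is \emph{admissible} if it satisfies two assumptions.

\textbf{Assumption 1.} Upper curvature bound: $F(x_0)-\inf F\le\Delta$, and for all $x,y$,
\[
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
\]

\textbf{Assumption 2.} Unbiased gradients with bounded variance: for given $\sigma_n>0$,
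\[
E[g_n(x)]=\nabla F_n(x),\quad E\|g_n(x)-\nabla F_n(x)\|^2\le\sigma_n^2 .
\]
The samples behind these gradients are independent across clients and rounds, and independent of the indicators.

The independence across clients is standard, although \cite{geng} does not state it. Otherwise these assumptions are weaker than those of \cite{geng}. Taking $y=x-\nabla F(x)/L$ gives
\begin{equation}
\|\nabla F(x)\|^2\le2L(F(x)-\inf F).
\label{self}
\end{equation}
For a threshold $\xi>0$, let
\[
K=\frac{2L\Delta}{\xi},\qquad V=\sum_{n=1}^N\frac{a_n^2\sigma_n^2}{q_n},
\]
and let $H$ be the expected number of rounds until every client has been sampled at least once.

\subsection{Aggregation with Optimal Stopping}
Suppose that the server holds $k_n$ gradients from client $n$, all at the same model, with mean $\bar g_n$. As in \cite{malenia}, it forms $\hat g=\sum_na_n\bar g_n$. If all $k_n\ge1$, this estimate is unbiased with variance at most $\nu(k)$, where
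\[
\nu(k)=\sum_{n=1}^N\frac{a_n^2\sigma_n^2}{k_n},\qquad
\rho(k)=\rho_\xi(k)=\frac{\xi}{\xi+\nu(k)} .
\]
If some $k_n=0$, we set $\nu(k)=\infty$ and $\rho(k)=0$. We will see that $\rho(k)$ measures the progress of a step along $\hat g$, relative to an exact gradient step.

Let $\mathbf k_t=\mathbb I_0+\dots+\mathbb I_{t-1}$. Below, $S$ ranges over the stopping times of this process that have finite mean. Define
\begin{align}
\Theta&=\inf_{S\ge1}\frac{E[S]}{E[\rho(\mathbf k_S)]},\label{theta}\\
\Psi(k)&=\sup_{S\ge0}E\big[\rho(k+\mathbf k_S)-S/\Theta\big].\nonumber
\end{align}
Thus $\Theta$ is the least number of rounds per unit of progress, and $1/\Theta$ is a Gittins index \cite{gittins}. Algorithm~1 holds each model for a \emph{block} of
\[
S^*=\min\{t\ge1:\Psi(\mathbf k_t)=\rho(\mathbf k_t)\}
\]
rounds. A simple alternative rule, denoted $S_B$, waits until every client has answered and then waits $B$ more rounds.

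\begin{algorithm}[t]
\small
\caption{Independent Sampling with Optimal Stopping}
\KwIn{$x_0$, $L$, $\xi$, and $a_n,q_n,\sigma_n$ for all $n$}
Set $k\gets0$\;
\For{$r=0,1,\dots,R-1$}{
Broadcast $x_r$ and collect the sampled gradients\;
Set $k\gets k+\mathbb I_r$ and update the means $\bar g_n$\;
\eIf{$\Psi(k)=\rho(k)$}{
$x_{r+1}\gets x_r-\rho(k)\hat g/L$ (no move if $\rho(k)=0$)\;
Reset $k$ and the means\;}{
$x_{r+1}\gets x_r$\;}
}
\end{algorithm}

\textbf{Lemma 1.} (a) The rule $S_B$ has $E[\nu]\le V/(B+1)$, and
\begin{equation}
H+\frac V\xi\le\Theta\le H+\frac V\xi+2\sqrt{\frac{(H-1)V}{\xi}} .
\label{thetabounds}
\end{equation}
(b) The function $\Psi$ is nondecreasing, $\rho\le\Psi\le1$, $\Psi(0)=0$, and $E[\Psi(k+\mathbb I_0)]\le\Psi(k)+1/\Theta$.

(c) The rule $S^*$ attains the infimum in \eqref{theta}. From any state inside a block, its expected remaining duration is at most $\Theta$.

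\begin{IEEEproof}
(a) Under $S_B$, the count $k_n$ is at least $1$ plus a $\mathrm{Bin}(B,q_n)$ variable, so $E[1/k_n]\le1/((B+1)q_n)$. This bounds $E[\nu]$. Jensen's inequality then gives
\[
\Theta\le(H+B)\Big(1+\frac{V}{\xi(B+1)}\Big),
\]
and $B=\lfloor\sqrt{(H-1)V/\xi}\rfloor$ yields the upper bound.

Now fix $S\ge1$, and let $A$ be the event that all clients have answered by time $S$. We may assume $P(A)>0$. Repeating the rule until $A$ occurs takes $E[S]/P(A)$ rounds on average, so $P(A)\le E[S]/H$. Put $\lambda_n=a_n\sigma_n^2/(q_nV)$, so that $\sum_na_n\lambda_n=1$. By Cauchy--Schwarz, $1/\nu(k)\le\sum_nk_n\lambda_n^2/\sigma_n^2$. Wald's identity gives $E[1/\nu(\mathbf k_S)]\le E[S]/V$. The map $(s,t)\mapsto st/(s+t)$ is concave and nondecreasing on $[0,\infty)^2$, and equals $\rho$ at $(\mathbf 1_A,\xi/\nu)$. Hence $E[\rho(\mathbf k_S)]\le E[S]/(H+V/\xi)$.

(b) We use a classical fact \cite{crs}. For a countable Markov chain with bounded terminal reward and a fixed positive cost per step, the value function satisfies the Bellman equation, and it is optimal to stop when the value first equals the reward. Here the equation is
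\[
\Psi(k)=\max\{\rho(k),\,E[\Psi(k+\mathbb I_0)]-1/\Theta\}.
\]
Monotonicity and $\Psi\le1$ are inherited from $\rho$, and $\Psi(0)=0$ follows from \eqref{theta}.

(c) Since $\rho\le1$, a minimizing sequence in \eqref{theta} has bounded means. Therefore $\sup_{S\ge1}E[\rho(\mathbf k_S)-S/\Theta]=0$, and $S^*$ attains this supremum by the same fact. If $S$ is the remaining duration from state $k$, optimality gives $0\le\Psi(k)\le1-E[S]/\Theta$.
\end{IEEEproof}

\subsection{Convergence Analysis}
\textbf{Theorem 1.} Under Assumptions 1 and 2, if $R\ge(K+1)\Theta$, the models broadcast by Algorithm~1 satisfy
\begin{equation}
\frac1R\sum_{r=0}^{R-1}E\|\nabla F(x_r)\|^2\le\frac\xi2+\frac{(2L\Delta+\xi)\Theta}{2R}\le\xi .
\label{upper}
\end{equation}

\begin{IEEEproof}
Let block $i\ge0$ have model $x^{(i)}$, length $S_i$ and final values $\nu_i,\rho_i$. Put $G_i=\|\nabla F(x^{(i)})\|$. Conditionally on the past and on the indicators of this block, Assumption~1 gives
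\begin{align}
2L\,&E[F(x^{(i)})-F(x^{(i+1)})]\nonumber\\
&\ge\rho_i(2-\rho_i)G_i^2-\rho_i^2\nu_i\nonumber\\
&=\rho_i(2-\rho_i)(G_i^2-\xi)+\rho_i\xi .
\label{step}
\end{align}
Here $\rho_i^2\nu_i$ is read as $0$ when $\rho_i=0$. The pairs $(S_i,\rho_i)$ are identically distributed, and each is independent of everything before its block. Let $\bar\rho=E[\rho_i]$ and $\omega=E[\rho_i(2-\rho_i)]\le2\bar\rho$. By Lemma~1(c), $E[S_i]=\Theta\bar\rho$.

Let $M\le R$ be the number of blocks that start before round $R$. For the analysis, let the last of them run to completion. The event $\{i<M\}$ is determined before block $i$, so
\begin{align*}
R'&:=E\sum_{i<M}S_i=\Theta\bar\rho\,E[M],\\
\Sigma&:=E\sum_{i<M}S_iG_i^2=\Theta\bar\rho\,E\sum_{i<M}G_i^2 .
\end{align*}
These expectations are finite by \eqref{self}, \eqref{step} and induction. Lemma~1(c) gives $R\le R'\le R+\Theta$. Summing \eqref{step} over $i<M$ and multiplying by $\Theta$, we get
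\[
\xi K\Theta\ge(\omega/\bar\rho)(\Sigma-\xi R')+\xi R' .
\]
Since $R'\ge K\Theta$ and $\omega\le2\bar\rho$, it follows that
\[
\Sigma\le\xi R'-\tfrac\xi2(R'-K\Theta)\le\tfrac\xi2\big(R+(K+1)\Theta\big).
\]
The sum in \eqref{upper} is at most $\Sigma$.
\end{IEEEproof}

Theorem~1 bounds the same quantity as \cite[Theorem~1]{geng}, and \eqref{thetabounds} makes it explicit in two regimes. As $\xi\to0$, it requires $(2+o(1))L\Delta V/\xi^2$ rounds. For $\sigma_n=\sigma$, this is smaller than \eqref{old} by the factor $32N(1+\varepsilon^2/\sigma^2)$. As the noise vanishes, it requires $(K+1)H$ rounds, which is of order $1/\xi$ however different the clients are.

\textbf{Remark 1}: Algorithm~1 hears from every client before it moves. If $\xi$ is large and $\varepsilon$ is known to be small, this wait can be wasteful, and the rule of \cite{geng} can be faster. Without such knowledge, one might still hope to gain from momentum, stale gradients or nonlinear aggregation. \textit{Can any algorithm reach the threshold in noticeably fewer than $K\Theta$ rounds?}

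\section{Lower Bound for Independent Sampling}
In this section we show that none can. We define the round complexity, bound what can be learned about a Gaussian tree, and encode such a tree in a loss function.

\subsection{Problem Formulation}
An $R$-round algorithm chooses each $x_r$, and finally an output $\hat x$, as a measurable function of a random seed and all earlier indicators and gradients. It knows $d$ and all the parameters, and its memory and computation are unrestricted. As in \cite{geng}, it does not receive loss values.

Let $R^*(\xi)$ be the least $R$ for which some algorithm has $E\|\nabla F(\hat x)\|^2\le\xi$ on every admissible instance, in every dimension. A uniformly chosen broadcast model is a valid output. Hence a lower bound on $R^*(\xi)$ also applies to the average in \eqref{upper}.

\subsection{Bounding the Posterior Variance on a Tree}
Take a finite tree with root $o$. Write $|v|$ for the depth of node $v$ and $v^-$ for its parent. Let $Z_o=0$, and let the increments $Z_v-Z_{v^-}$ be independent $\mathcal N(0,\delta)$ variables. Given precisions $j=(j_v)\ge0$, let $P(w;j)$ be the posterior variance of $Z_w$ after each $Z_v$ is observed with independent Gaussian noise of variance $1/j_v$.

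\textbf{Lemma 2.} Let $v_0,\dots,v_R$ be nodes. Let $j^0=0$, and let $j^{r+1}\ge j^r$ differ from $j^r$ only at $v_r$. If $P(v_r;j^r)\le\bar\xi$ for all $r\le R$, then
\[
\delta|v_R|\le\bar\xi+\sum_v\frac{\bar\xi^2j_v^R}{1+\bar\xi j_v^R}.
\]

\begin{IEEEproof}
Observations at the root have no effect. On the other nodes, the posterior covariance is $C=(\mathcal L/\delta+\mathrm{diag}\,j)^{-1}$, where $\mathcal L$ is the tree Laplacian with the root row and column deleted. Put $C_{ov}=0$. For $w\notin\{o,v\}$,
\[
(\deg w+\delta j_w)C_{wv}=\sum_{w'\sim w}C_{w'v}.
\]
The maximum principle gives $|C_{wv}|\le C_{vv}$. Also $\partial C_{ww}/\partial j_v=-C_{wv}^2$.

Move linearly from each $j^r$ to $j^{r+1}$. The quantity $1/C_{vv}$ has derivative $1$ in $j_v$ and is nondecreasing in the other coordinates. At the first visit to $v$ we have $j_v=0$ and $C_{vv}\le\bar\xi$. From then on, $C_{vv}\le(1/\bar\xi+j_v)^{-1}$. So the total decrease of the variance of $Z_{v_R}$ is at most
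\[
\sum_v\int_0^{j_v^R}\frac{ds}{(1/\bar\xi+s)^2}=\sum_v\frac{\bar\xi^2j_v^R}{1+\bar\xi j_v^R}.
\]
This variance starts at $\delta|v_R|$ and ends at no more than $\bar\xi$.
\end{IEEEproof}

\subsection{Construction of the Hard Instance}
The loss is a smoothed minimum of quadratics centered at the points of a branching random walk. Once a model comes within distance $\sqrt\xi$ of the active center, a child takes over. The gradient therefore stays large until a leaf is reached. An unexplored child cannot take over earlier, so the posterior variance of the active center stays below about $\xi$, and Lemma~2 applies.

\textbf{Lemma 3.} Fix $\xi,\gamma>0$ and an $R$-round algorithm. There is a random instance, independent of the seed and the indicators, which partitions $\mathbb R^d$ into finitely many regions with the following property. Let $k(v)$ be the sum of $\mathbb I_r$ over the rounds in which $x_r$ lies in region $v$. With probability at least $1-\gamma$, the instance is admissible, and either $\|\nabla F(\hat x)\|^2\ge\xi-\gamma$ or
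\begin{equation}
\xi+\xi\sum_v\rho_\xi(k(v))\ge2L\Delta-\gamma .
\label{budget}
\end{equation}

\begin{IEEEproof}
By translation and the rescaling $F(x)\mapsto F(Lx)/L$, assume $x_0=0$ and $L=1$. Write $x_R=\hat x$.

\emph{Step 1: Parameters.} Choose $\delta\in(0,\xi)$ so small that $(3R+5)\delta\le\gamma/2$ and $T=\lceil2\Delta/\delta\rceil-2\ge1$. Let $A=\sum_na_n^{-2}$, and choose $\Lambda>0$ with $R\xi^2A/\Lambda\le\gamma/2$. Put
\[
\alpha=\frac{\delta}{8T\xi},\qquad h_i=1-\alpha(T-i)\in(0,1]\quad(0\le i\le T).
\]
Choose $\zeta\in(0,\delta/8]$ so small that, for $s\ge0$,
\begin{equation}
\tfrac\alpha2|s^2-\xi|\le\zeta(s+1)\ \Longrightarrow\ |s^2-\xi|\le\delta .
\label{zeta}
\end{equation}
Take the complete $m$-ary tree of depth $T$, with $m>\delta/\zeta^2$. A small $\kappa\in(0,\delta/8]$ and a large $d$ are chosen last.

\emph{Step 2: The global loss.} Draw independent $u_v\sim\mathcal N(0,\delta I/d)$ for $v\ne o$, and independent $b_v$ uniform on $[0,\zeta]$ for all $v$. Let $z_o=0$ and $z_v=z_{v^-}+u_v$. Define
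\[
f_v(x)=\frac{h_{|v|}}2\big(\|x-z_v\|^2-\xi\big)-\sum_{w}\frac{h_{|w|}}2\|u_w\|^2+b_v ,
\]
where $w$ runs over the non-root nodes on the path from $o$ to $v$, including $v$. For a child $c$ of $v$, expanding the square gives
\begin{align}
f_c(x)-f_v(x)={}&\tfrac\alpha2\big(\|x-z_v\|^2-\xi\big)\nonumber\\
&-h_{|c|}\langle u_c,x-z_v\rangle+b_c-b_v .
\label{gate}
\end{align}
We smooth the minimum in the manner of \cite{nesterov}:
\[
F(x)=\min_{\mu}\Big\{\sum_v\mu_vf_v(x)+\frac\kappa2\|\mu\|^2\Big\},
\]
where $\mu$ ranges over probability vectors. The minimizer $\mu(x)$ is unique, so $F$ is continuously differentiable with $\nabla F=\sum_v\mu_v\nabla f_v$. Using $\mu(x)$ as a candidate at $y$ proves the curvature bound of Assumption~1, because every $h_i\le1$.

Region $v$ is the set where $f_v$ is smallest, with ties broken in a fixed order. Its \emph{core} is the open set where $f_w>f_v+\kappa$ for all $w\ne v$. On the core, $\mu_v=1$ and $\nabla F(x)=h_{|v|}(x-z_v)$.

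\emph{Step 3: The clients.} Draw independent $e_{v,n}\sim\mathcal N(0,\Lambda I/d)$ and let $\bar e_v=\sum_na_ne_{v,n}$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi_v=\prod_{w\ne v}\chi((f_w-f_v)/\kappa)$ and
\[
F_n(x)=F(x)+\sum_v\chi_v(x)\langle e_{v,n}-\bar e_v,x\rangle .
\]
Then $\sum_na_nF_n=F$. In round $r$, client $n$ adds independent noise $\eta_{r,n}\sim\mathcal N(0,\sigma_n^2I/d)$ to its gradient, so Assumption~2 holds. If $x_r$ lies in the core of $v$, its answer is
\begin{equation}
h_{|v|}(x_r-z_v)+e_{v,n}-\bar e_v+\eta_{r,n}.
\label{answer}
\end{equation}

\emph{Step 4: Scripted runs.} The identity of the active node reveals something about the instance. We handle this by a union bound. A \emph{script} is a fixed sequence of nodes $v_0,\dots,v_{R-1}$. In its run, round $r$ is answered by \eqref{answer} with $v=v_r$, wherever $x_r$ lies. All runs share the same seed, indicators and Gaussian variables.

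Fix a script, and condition on the seed and the indicators. Then $x_r$ is a function of the vectors
\[
-h_{|v_s|}z_{v_s}+e_{v_s,n}-\bar e_{v_s}+\eta_{s,n}\qquad(s<r,\ \mathbb I_s^n=1).
\]
These form a non-adaptive linear Gaussian experiment with $d$ independent, identically distributed coordinates. The errors at different nodes are independent. So the posterior law of $z_w$ is Gaussian with covariance $P(w;j^r)I/d$. Here $j_v^r=h_{|v|}^2\mathbf 1^\top\Gamma^{-1}\mathbf 1$, where $\Gamma/d$ is the covariance of one coordinate of the errors at node $v$ before round $r$. Nodes without answers have $j^r_v=0$. In round $r$, only the precision at $v_r$ changes, and it cannot decrease.

The number $\mathbf 1^\top\Gamma^{-1}\mathbf 1$ is the minimum of $\sum_ne_n^2/\Lambda+\sum_{s,n}\eta_{s,n}^2/\sigma_n^2$ over scalar values that make all these errors equal to $1$. If $\sum_na_n\lambda_n=1$, then $e_n=1-\lambda_n$ and $\eta_{s,n}=\lambda_n$ are feasible. Let $k$ be the count vector at $v$. If all $k_n\ge1$, take $\lambda_n=a_n\sigma_n^2/(k_n\nu(k))$. Otherwise pick $l$ with $k_l=0$, and take $\lambda_l=1/a_l$ and all other $\lambda_n=0$. In both cases $0\le\lambda_n\le1/a_n$, and we obtain
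\begin{equation}
j_v\le1/\nu(k)+A/\Lambda .
\label{fisher}
\end{equation}

Call a node $w\ne o$ \emph{fresh at time $r$} if none of $v_0,\dots,v_{r-1}$ lies in the subtree rooted at $w$. Consider the following events, required for all scripts, all $r\le R$ and all nodes $w$:
\begin{enumerate}
\item[(E1)] $\|x_r-z_w\|^2\ge P(w;j^r)-\delta$.
\item[(E2)] If $w$ is fresh at time $r$, then $|\langle u_w,x_r-z_{w^-}\rangle|\le\zeta\|x_r-z_{w^-}\|$.
\item[(E3)] The mean of $u_c$ over the children of any internal node has norm at most $\zeta$. The sum of $\|u_w\|^2$ along any path from the root is at most $T\delta+\delta/2$.
\item[(E4)] $x_r$ lies in some core.
\end{enumerate}
For (E1), project $x_r-z_w$ orthogonally to its posterior mean. The squared norm of the projection is $P(w;j^r)/d$ times a chi-square variable with $d-1$ degrees of freedom, and $P(w;j^r)\le T\delta$. For (E2), $u_w$ is independent of $x_r-z_{w^-}$, so the normalized inner product is $\mathcal N(0,\delta/d)$. Event (E3) follows from the law of large numbers and $\delta/m<\zeta^2$. Each of these conditions thus fails with probability tending to $0$ as $d\to\infty$, uniformly over algorithms. For (E4), scripted runs do not depend on the $b_v$. Hence $|f_v(x_r)-f_w(x_r)|\le\kappa$ has probability at most $2\kappa/\zeta$ for each pair $v\ne w$.

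The number of conditions does not depend on $d$ or $\kappa$. So we can make them all hold with probability at least $1-\gamma$. Assume from now on that they hold. By (E3),
\begin{align*}
F(0)-\inf F&\le\tfrac12\big(\alpha T\xi+2\zeta+\kappa+T\delta+\delta/2\big)\\
&\le\tfrac12(T+1)\delta\le\Delta,
\end{align*}
so the instance is admissible. By (E4) and induction on $r$, the true run equals the scripted run in which $v_r$ is the region of $x_r$. Let $v_R$ be the region of $\hat x$.

\emph{Step 5: Visited nodes have small variance.} We claim that $P(v_r;j^r)\le\bar\xi:=\xi+3\delta$ for all $r\le R$. This is trivial if $v_r=o$.

Suppose that $v_r$ is fresh at time $r$, with parent $w$. Since $f_{v_r}(x_r)\le f_w(x_r)$, relations \eqref{gate}, (E2) and \eqref{zeta} give $\|x_r-z_w\|^2\le\xi+\delta$. By (E1), $P(w;j^r)\le\xi+2\delta$. Freshness gives $P(v_r;j^r)=P(w;j^r)+\delta\le\bar\xi$.

Otherwise, let $s<r$ be the first time at which $v_s$ lies in the subtree of $v_r$. That subtree has no observations before time $s$. Hence $v_s$ is fresh at time $s$, and $Z_{v_s}-Z_{v_r}$ is independent of $Z_{v_r}$ and of the earlier observations. It follows that
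\[
P(v_r;j^r)\le P(v_r;j^s)\le P(v_s;j^s)\le\bar\xi .
\]

\emph{Step 6: The output.} Suppose that $v_R$ is not a leaf. At $\hat x$, the difference \eqref{gate} is nonnegative for every child of $v_R$. Averaging over the children and using (E3) and \eqref{zeta} gives $\|\hat x-z_{v_R}\|^2\ge\xi-\delta$. Therefore
\[
\|\nabla F(\hat x)\|^2\ge(1-\alpha T)^2(\xi-\delta)\ge\xi-2\delta\ge\xi-\gamma .
\]

If $v_R$ is a leaf, then $\delta|v_R|\ge2\Delta-2\delta$. The function $\xi^2j/(1+\xi j)$ has derivative in $[0,1]$ with respect to $\xi$, and in $[0,\xi^2]$ with respect to $j$. It equals $\xi\rho_\xi(k)$ at $j=1/\nu(k)$. At most $R$ nodes are observed, so Lemma~2 and \eqref{fisher} give
\[
2\Delta\le\xi+\xi\sum_v\rho_\xi(k(v))+(3R+5)\delta+R\xi^2A/\Lambda .
\]
This implies \eqref{budget}.
\end{IEEEproof}

\subsection{The Optimal Number of Rounds}
\textbf{Theorem 2.} For all $N$, $a_n$, $q_n$, $\sigma_n$ and $0<\xi\le2L\Delta$,
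\begin{equation}
(K-5K^{2/3})\,\Theta\le R^*(\xi)\le\lceil(K+1)\,\Theta\rceil .
\label{main}
\end{equation}
If $q_n=1$ for all $n$, then
\begin{equation}
R^*(\xi)=\Big\lceil\Big(\frac{2L\Delta}{\xi}-1\Big)\Big(1+\frac V\xi\Big)\Big\rceil .
\label{exact}
\end{equation}

\begin{IEEEproof}
The upper bound in \eqref{main} is Theorem~1. For the lower bound, take an $R$-round algorithm that reaches the threshold $\xi$, and put $\beta=R/\Theta$. Apply Lemma~3 with $\xi'=(1+t)\xi$ in place of $\xi$, where $t>0$. We keep $K$, $\Theta$ and $\Psi$ at the threshold $\xi$.

Let $X_r=\sum_v\Psi(k_r(v))$, where $k_r(v)$ counts the answers received in region $v$ before round $r$. Given the instance, the region of $x_r$ is determined before $\mathbb I_r$ is drawn. By Lemma~1(b), $X_0=0$, and each increment lies in $[0,1]$ with conditional mean at most $1/\Theta$. Its conditional variance is then also at most $1/\Theta$. Chebyshev's inequality for the martingale part gives
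\[
P(X_R>\beta+y)\le\beta/y^2 .
\]
Since $\rho_{\xi'}\le(1+t)\rho_\xi\le(1+t)\Psi$, the left side of \eqref{budget} is at most $\xi'(1+(1+t)X_R)$. Suppose that
\begin{equation}
1+(1+t)(\beta+y)<K/(1+t).
\label{cond}
\end{equation}
For small $\gamma$, \eqref{budget} then fails whenever $X_R\le\beta+y$. Averaging the guarantee of the algorithm over the admissible instances and letting $\gamma\to0$, we get
\begin{equation}
1\ge(1+t)(1-\beta/y^2).
\label{contra}
\end{equation}

Assume $\beta<K-5K^{2/3}$. Take $t=K^{-1/3}<1/5$ and $y=2tK$. The left side of \eqref{cond} is below $K(t^3+(1+t)(1-3t))<K(1-t)$, so \eqref{cond} holds. But $\beta/y^2\le t/4$, which contradicts \eqref{contra}. This proves \eqref{main}.

Now let all $q_n=1$. Then $H=1$, and $\Theta=1+V/\xi$ by \eqref{thetabounds}. The indicators are deterministic, so $X_R\le\beta$ surely. If $\beta<K-1$, then \eqref{cond} holds with $y=0$ and a small $t$, and the same argument gives the contradiction $1\ge1+t$. Hence $R^*(\xi)\ge(K-1)\Theta$.

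Conversely, let $R\ge(K-1)\Theta$. Use blocks of one round, so that $\rho=1/\Theta$, and put $\omega=\rho(2-\rho)$. Summing \eqref{step} and applying \eqref{self} at $x_R$ gives
\[
\omega\sum_{r<R}\big(E[G_r^2]-\xi\big)+E[G_R^2]-\xi\le\xi\Big(K-1-\frac R\Theta\Big)\le0 .
\]
It suffices to return one of $x_0,\dots,x_{R-1},x_R$ with probabilities proportional to $\omega,\dots,\omega,1$.
\end{IEEEproof}

The upper bound in \eqref{exact} is the argument of \cite{gl} with one extra term from \eqref{self}. The lower bound shows that randomly stopped SGD is exactly minimax optimal under Assumptions 1 and 2 with full participation.

\textbf{Remark 2}: Let $V_0=(\sum_nq_n/\sigma_n^2)^{-1}$. Then $V_0=V$ whenever $q_n\propto a_n\sigma_n^2$, which for equal noise levels is weighted sampling. If all $e_{v,n}$ are set to zero, the clients are identical and \eqref{fisher} becomes $j_v\le\sum_nk_n/\sigma_n^2$. The sum in Lemma~2 is then at most $\bar\xi^2\sum_{r,n}\mathbb I_r^n/\sigma_n^2$. By the law of large numbers, $(2-o(1))L\Delta V_0/\xi^2$ rounds remain necessary as $\xi\to0$. So for these probabilities, a divergence bound alone cannot lower the constant $2$.

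\section{A Smaller Constant under Lipschitz Gradients}
The losses of Lemma~3 have very large negative curvature in the thin layers between the cores. The Lipschitz condition of \cite{geng} excludes this. We now use it to go below the constant $2$.

\subsection{A Correction Step}
Let $\nabla F$ be $1$-Lipschitz. For $0<s\le2/3$, consider the Moreau envelope
\[
\Phi_s(x)=\min_y\Big\{F(y)+\frac{\|y-x\|^2}{2s}\Big\}.
\]
Its use as a potential for SGD is due to Davis and Drusvyatskiy \cite{dd}. The minimizer $y_s(x)$ is the fixed point of the contraction $y\mapsto x-s\nabla F(y)$. Hence $y_s$ is $3$-Lipschitz and $\|y_s(x)-x\|\le2\|\nabla F(x)\|$. The envelope theorem gives
\[
\nabla\Phi_s(x)=\nabla F(y_s(x)),\quad
\partial_s\Phi_s(x)=-\tfrac12\|\nabla F(y_s(x))\|^2 .
\]
Inserting the two quadratic bounds on $F$ at $y_s(x)$ into the minimum shows that the curvature of $\Phi_s$ lies between $-1/(1-s)$ and $1/(1+s)$. For $\Phi=\Phi_{2/3}$ this range is $[-3,3/5]$.

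Noise therefore raises $\Phi$ less than it can raise $F$. In exchange, SGD controls only $\langle\nabla F,\nabla\Phi\rangle$. The next lemma converts this inner product into a gradient norm at a small loss.

\textbf{Lemma 4.} Let $g=\nabla F(x)$, $p=\nabla\Phi(x)$ and $x'=x-(g-p)/4$. Let $s$ be uniform on $(0,2/3]$. Let $x^\circ$ equal $x$, $y_{2/3}(x)$ or $y_s(x')$ with probabilities $27/70$, $19/70$ and $24/70$, respectively. Then
\[
E\|\nabla F(x^\circ)\|^2\le\tfrac{39}{35}\langle g,p\rangle .
\]
In particular, $\|g\|^2\le3\langle g,p\rangle$.

\begin{IEEEproof}
Put $y=y_{2/3}(x)=x-\frac23p$, so that $\nabla F(y)=p$. The function $F+\frac12\|\cdot\|^2$ is convex with $2$-Lipschitz gradient. The standard lower bound for such functions (see \cite{thg}) reads
\begin{align*}
F(y)\ge{}&F(x)+\langle g,y-x\rangle-\tfrac12\|y-x\|^2\\
&+\tfrac14\|p-g+y-x\|^2 .
\end{align*}
Let $W=F-\Phi$. Since $\Phi(x)=F(y)+\frac13\|p\|^2$, we get
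\[
W(x)\le\tfrac56\langle g,p\rangle-\tfrac14\|g\|^2-\tfrac5{36}\|p\|^2 .
\]
The curvature of $W$ is at most $4$, and $\nabla W(x)=g-p$. So $W(x')\le W(x)-\frac18\|g-p\|^2$, and therefore
\[
72W(x')+27\|g\|^2+19\|p\|^2\le78\langle g,p\rangle .
\]
Integrating $\partial_s\Phi_s$ gives $72W(x')=24E\|\nabla F(y_s(x'))\|^2$. Dividing by $70$ completes the proof.
\end{IEEEproof}

\subsection{Bounding the Optimal Constant}
Fix $\varepsilon\ge0$. Define $R^\sharp(\xi)$ like $R^*(\xi)$, but over the admissible instances that also satisfy the assumptions of \cite{geng}: every $\nabla F_n$ is $L$-Lipschitz and $\|\nabla F_n-\nabla F\|\le\varepsilon$.

\textbf{Theorem 3.} As $\xi\to0$ with all other parameters fixed,
\[
\Big(\frac15-o(1)\Big)\frac{L\Delta V_0}{\xi^2}\le R^\sharp(\xi)\le\big(c_0+o(1)\big)\frac{L\Delta V}{\xi^2},
\]
where $c_0=\frac65(\frac{39}{35})^2<1.49$. The upper bound needs only admissibility and an $L$-Lipschitz $\nabla F$.

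\begin{IEEEproof}
\emph{Upper bound.} Rescale so that $L=1$, and fix $c>c_0$. Let $B=\lceil\xi^{-1/2}\rceil$ and $M=\lceil c\Delta V/(B\xi^2)\rceil$. Take $M$ steps $x^{(i+1)}=x^{(i)}-\eta\hat g$, each using the rule $S_B$, with
\[
\eta=\sqrt{10\Delta B/(3VM)}=O(\sqrt\xi).
\]
By Lemma~1(a), each $\hat g$ is unbiased with variance at most $V/B$. Put $D_i=E\langle\nabla F(x^{(i)}),\nabla\Phi(x^{(i)})\rangle$. The curvature bound on $\Phi$ and Lemma~4 give
\[
E[\Phi(x^{(i+1)})-\Phi(x^{(i)})]\le-\eta D_i+\tfrac3{10}\eta^2(3D_i+V/B).
\]
Since $\inf F\le\Phi\le F$, summation yields
\[
\frac{1-\eta}M\sum_{i<M}D_i\le\frac{\Delta}{\eta M}+\frac{3\eta V}{10B}\le\xi\sqrt{\frac6{5c}} .
\]
Choose $x$ uniformly among these $M$ models. By Lemma~4,
\[
E\|\nabla F(x^\circ)\|^2\le\big(\sqrt{c_0/c}+o(1)\big)\xi ,
\]
and $E\|\nabla F(x)\|^2=O(\xi)$.

It remains to compute $x^\circ$. Estimate gradients by the rule $S_{B'}$ with $B'=\lceil\xi^{-3/2}\rceil$, which has root-mean-square (RMS) error $O(\xi^{3/4})$. Approximate $y_s(x)$ by $J=\lceil\ln(1/\xi)\rceil$ iterations of $y\gets x-s\hat g(y)$, started at $x$. By contraction, the RMS error is at most
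\[
(2/3)^JO(\sqrt\xi)+O(\xi^{3/4})=o(\sqrt\xi).
\]
With one more estimate for $g$, this gives $y_{2/3}(x)$, $p=\frac32(x-y_{2/3}(x))$ and $x'$ to RMS accuracy $o(\sqrt\xi)$. The gradient at the computed $x'$ has RMS norm $O(\sqrt\xi)$, and $y_s$ is $3$-Lipschitz. So $J$ further iterations give $y_s(x')$ to the same accuracy. The expected squared gradient norm of the output changes by $o(\xi)$.

Each of the $M+2J+1$ blocks begins by waiting for all clients. These waits are independent, with mean $H$ and finite variance. If their total exceeds $2H(M+2J+1)$, stop and return $x_0$. This has probability $O(1/M)=o(\xi)$, so by \eqref{self} it adds $o(\xi)$ to the error. For small $\xi$, the error is thus at most $\xi$, and the number of rounds is at most $(c+o(1))\Delta V/\xi^2$. Let $c\downarrow c_0$.

\emph{Lower bound.} We use the random rotation and soft projection of \cite{carmon} and the Bernoulli noise of \cite{arjevani}, with a more economical chain. All clients have the same loss.

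Fix a small $\gamma>0$, and let $b=5+4\gamma$, $t=\frac14+\gamma$ and $\theta=\gamma/2$. For $z\in[0,b]^T$, with $z_0=b$ and $z_{T+1}=0$, put
\begin{align*}
Q(z)&=\sum_{i=1}^T\big(\tfrac12z_i^2+tz_i-\tfrac14z_{i-1}z_i\big),\\
\phi(y)&=\max_{z\in[0,b]^T}\{\langle y,z\rangle-Q(z)\}.
\end{align*}
The function $Q$ is $\frac12$-strongly convex. So $\phi$ is convex, and its gradient is the maximizer $z(y)$, which is $2$-Lipschitz. The maximizer is characterized by
\begin{equation}
z_i=\mathrm{clip}_{[0,b]}\big(y_i-t+\tfrac14(z_{i-1}+z_{i+1})\big).
\label{kkt}
\end{equation}
We need three facts, all of which use $b/4-t=1$.

(i) The function $\frac12\|y\|^2-\phi(y)$ is at most $0$ at the origin. Its infimum is $\min_z\sum_iz_i(t-z_{i-1}/4)\ge-bT$.

(ii) If $z_T(y)<b$, then $\|y-z(y)\|\ge1$. Indeed, the first $i$ with $z_i<b$ has $z_i\ge y_i+1$ by \eqref{kkt}.

(iii) If $|y_i|\le\theta$ for all $i>l$, then $z(y)$ vanishes beyond coordinate $l+1$ and is determined by $y_1,\dots,y_{l+1}$. To see this, maximize under the constraint that it so vanishes. Then $z_{l+1}\le1+|y_{l+1}|$. Since $\theta-t+(1+\theta)/4<0$, \eqref{kkt} holds at the remaining coordinates too.

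Let $U$ be a uniformly random $d\times T$ matrix with orthonormal columns. Let $\varrho(x)=x/\sqrt{1+\|x\|^2/\Omega^2}$, with Jacobian $\varrho'$, and write $y=U^\top\varrho(x)$. Define $G(x)=\frac12\|x\|^2-\phi(y)$, so that $\nabla G=x-\varrho'Uz(y)$. Almost everywhere,
\[
\nabla^2G=I-\varrho'U\,\nabla^2\phi\,U^\top\varrho'+O(b\sqrt T/\Omega).
\]
Since $0\preceq\varrho'\preceq I$, the gradient of $G$ is $(1+\gamma)$-Lipschitz for large $\Omega$. By (i) and $\|y\|\le\|x\|$, the initial gap is at most $bT$. If $\|x\|\ge b\sqrt T+1$, then $\|\nabla G\|\ge1$. On the remaining ball, $U^\top\nabla G-(y-z(y))\to0$ uniformly as $\Omega\to\infty$. By (ii), we can fix $\Omega$, independently of $d$, so that $\|\nabla G\|\ge1-\gamma$ whenever $z_T(y)<b$.

Let $l$ be the last index with $|y_l|>\theta$, or $0$ if there is none. Form $\bar z$ by zeroing the coordinates of $y$ beyond $l$, applying $z(\cdot)$, and again zeroing the coordinates beyond $l$. By (iii), $\|z(y)-\bar z\|\le1+2\theta=1+\gamma$. Client $n$ draws $\iota_n\sim\mathrm{Bernoulli}(\pi_n)$ and returns
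\[
x-\varrho'U\big(\bar z+(\iota_n/\pi_n)(z(y)-\bar z)\big).
\]
This is unbiased for $\nabla G$, with variance at most $(1+\gamma)^2/\pi_n$.

Call a round a \emph{hit} if some sampled client has $\iota_n=1$. Let $l_r$ be the number of hits before round $r$. Condition on the seed and all Bernoulli variables. Consider the run in which round $r$ is answered with the columns of $U$ beyond $l_{r+1}$ set to zero. There $x_r$, including $x_R=\hat x$, depends only on the first $l_r$ columns. By Chebyshev's inequality, except with probability $(R+1)T\Omega^2/(\theta^2(d-T))$, every $x_r$ has $|y_i|\le\theta$ for all $i>l_r$. On this event, (iii) and induction show that this run is the true one. If also $l_R\le T-2$, then $z_T=0$ at the output, and $\|\nabla G(\hat x)\|\ge1-\gamma$.

Finally, take $F(x)=(\lambda^2/L')G(L'x/\lambda)$ and multiply the answers by $\lambda$, where
\begin{gather*}
L'=\frac{L}{1+\gamma},\qquad\lambda^2=\frac{(1+\gamma)\xi}{(1-\gamma)^2},\\
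T=\Big\lfloor\frac{L'\Delta}{b\lambda^2}\Big\rfloor,\qquad\pi_n=\frac{(1+\gamma)^2\lambda^2}{\sigma_n^2}.
\end{gather*}
For small $\xi$, all assumptions hold with zero divergence. If $R\sum_nq_n\pi_n\le(1-\gamma)T$, then $l_R\le T-2$ with probability tending to $1$. For large $d$ and some $U$, the error is then at least $(1+\gamma-o(1))\xi>\xi$. Hence $R^\sharp(\xi)>(1-\gamma)TV_0/((1+\gamma)^2\lambda^2)$. Letting $\gamma\to0$ proves the claim.
\end{IEEEproof}

\textbf{Remark 3}: The upper bound in Theorem~3 concerns the returned model, rather than the average over all broadcast models. For $N=1$ and $q_1=1$, it uses over a quarter fewer gradients than the optimally tuned bound of \cite{gl}. When $V_0=V$, the optimal constant under the assumptions of \cite{geng} lies in $[0.2,1.49]$. For other probabilities, we do not claim that the dependence on $\mathbf q$ is optimal in this smaller class.

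\section{Optimization of the Sampling Probabilities}
In \cite{geng}, the expected duration of a round is bounded by $\sum_nq_nc_n$, where $c_n=t_n/f_{tot}+\tau_n>0$. Here $t_n$ is the upload time at unit bandwidth, $f_{tot}$ is the total bandwidth, and $\tau_n$ is the computation time. Problem P2 of that paper minimizes this cost times a bound on the number of rounds. Because \eqref{main} is uniform in $\mathbf q$, we can use the true round complexity instead.

\textbf{Corollary 1.} As $\xi\to0$,
\[
\inf_{\mathbf q}R^*(\xi)\sum_{n}q_nc_n=(2+o(1))\frac{L\Delta}{\xi^2}\Big(\sum_{n}a_n\sigma_n\sqrt{c_n}\Big)^2 .
\]
Algorithm~1 attains this value with any fixed feasible $q_n\propto a_n\sigma_n/\sqrt{c_n}$.

\begin{IEEEproof}
For small $\xi$ and every $\mathbf q$, \eqref{thetabounds} and \eqref{main} give $R^*(\xi)\ge(K-5K^{2/3})V/\xi$. By Cauchy--Schwarz,
\[
V\sum_nq_nc_n\ge\Big(\sum_na_n\sigma_n\sqrt{c_n}\Big)^2,
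\]
with equality for the stated probabilities. For these, $H$ is fixed, so Theorem~1 needs $(1+o(1))KV/\xi$ rounds.
\end{IEEEproof}

The square-root rule is the classical cost-weighted Neyman allocation, and a similar rule is obtained from an upper bound in \cite{luo}. Corollary~1 adds that, for this cost and under Assumptions 1 and 2, no other choice of probabilities and algorithm has a smaller leading constant.

\section{Conclusion}
We determined the round complexity of non-convex FL with independent client sampling under an upper curvature bound. It equals $2L\Delta\Theta/\xi$ to leading order for all sampling probabilities and noise levels, and it has an exact formula under full participation. The lower bound comes from a high-dimensional loss that forces the server to track a branching random walk through Gaussian noise. With Lipschitz gradients, a correction step lowers the high-accuracy constant from $2$ to below $1.49$. Finding the exact constant in that case remains open.

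\end{document}
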